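# Matching Upper and Lower Bounds for the Backward Error in Stochastic Trace Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace of a parameter dependent matrix $A(\theta)\in\mathbb R^{m\times m}$ is often minimized by minimizing Hutchinson's estimator with $N$ fixed random vectors. We determine, up to an absolute constant, the backward error that this method can guarantee. The result holds for every family of matrices, every $N$, every small failure probability, and for Rademacher as well as Gaussian vectors. The error is a one-sided supremum of quadratic forms, and it can be far smaller than the uniform estimation error. We also show that Rademacher vectors can beat Gaussian vectors by an unbounded factor on matrices with zero diagonal, and we find the exact order of this factor. Finally, a union bound combined with the Loewner order is always sharp up to logarithms.

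## 1. Introduction

The aim is to determine how well a trace can be minimized with a fixed set of random vectors. Let $A(\theta)\in\mathbb R^{m\times m}$ be symmetric, let $\mathcal R$ be a regularization term, and let $\theta^*$ solve
$$\min_{\theta\in\Theta}\{F(\theta)+\mathcal R(\theta)\},\qquad F(\theta)\equiv\operatorname{tr}A(\theta).$$
Such problems occur in experimental design and hyperparameter estimation, where $A(\theta)$ is accessible only through products with vectors. One draws $\omega_1,\dots,\omega_N$ once and computes a solution $\hat\theta$ of
$$\min_{\theta\in\Theta}\{\hat F(\theta)+\mathcal R(\theta)\},\qquad \hat F(\theta)\equiv\frac1N\sum_{i=1}^N\omega_i^TA(\theta)\omega_i .$$
The backward error is $\Delta(\hat\theta)$, where $\Delta(\theta)\equiv(F+\mathcal R)(\theta)-(F+\mathcal R)(\theta^*)$.

Saibaba and Ipsen [16] bound this error by $2\sup_\theta|F-\hat F|$, which they estimate with epsilon nets and with generic chaining. They give no lower bounds, and their comparison of the two approaches is inconclusive. We answer the underlying question with a deterministic functional that matches the error from both sides.

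### 1.1. Related work

The net bounds of [16] are extended to Lanczos quadrature in [6]. Errors integrated over a scalar parameter are treated in [11].

Suprema of quadratic forms are studied in [10] and [17, Chapter 15], and a recent Sudakov-type bound is in [3]. These results concern the absolute or the decoupled supremum. Both are unchanged when $A$ is replaced by $-A$, so neither can describe the backward error (Example 2.2).

The proofs use the majorizing measure theorem [17] and the Bernoulli theorem [2], whose decomposition is the model for ours. They also borrow the following ideas.

- The softmax coupling with log-concave conditional laws in Lemma 4.5 is that of Hua, Song and Tudose [9].
- Removing dominant eigenvalues before applying a tail bound is the idea of Hutch++ [12].
- Section 5 is inspired by the logarithmic gap for one-sided quadratic programs in [1].
- Section 6 adapts Pisier's proof of the abstract Grothendieck theorem [14, Chapter 4] and the area identity for least squares estimators [13, 19].

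### 1.2. Contributions

- We prove matching bounds for a one-sided supremum of quadratic forms, where decoupling and symmetrization are unavailable.
- We assume no convexity, definiteness or Lipschitz continuity. The constants depend on neither $m$ nor $\Theta$.
- We prove a Grothendieck-type inequality that holds for every norm (Theorem 6.2).

### 1.3. Main results

- The best guarantee for the backward error has the order of a deterministic functional $\Gamma_{N,\delta}$ (Theorem 4.2). This includes a converse to the net bound (Corollary 4.3).
- On matrices with zero diagonal, the largest ratio of the Gaussian error to the Rademacher error has order $1+\ln m/\ln(e+N/\ln m)$ (Theorem 5.1).
- For Gaussian vectors, a semidefinite version of the functional is sharp up to a factor $\ln^2(2mN)$. For families closed under a change of sign it is sharp up to a constant (Theorem 6.1).

### 1.4. Overview

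We express the backward error as a supremum (Section 2) and collect known tools (Section 3). We then prove the matching bounds (Section 4), compare the two distributions (Section 5), derive the semidefinite bounds (Section 6), and close with a discussion (Section 7).

## 2. The backward error as a one-sided supremum

We fix the setting (Section 2.1) and identify the quantity to be bounded (Section 2.2).

### 2.1. Assumptions

The space $\Theta$ is compact, $A(\cdot)$ is continuous, and $\mathcal R$ is real valued and lower semicontinuous. The entries of $\Omega=[\omega_1\cdots\omega_N]$ are independent, and either all Rademacher or all standard Gaussian. Put
$$Q_A(Y)\equiv\tfrac1N\operatorname{tr}(Y^TAY)\quad(Y\in\mathbb R^{m\times N}),\qquad X(A)\equiv Q_A(\Omega)-\operatorname{tr}A .$$
Throughout, $T$ is a bounded set of symmetric matrices with $0\in T$, and
$$Z(T)\equiv\sup_{A\in T}X(A),\qquad z_\delta(T)\equiv\inf\{t\ge0:\ \mathbb P[Z(T)>t]\le\delta\}.$$
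In the Rademacher case $X(A)$ does not depend on the diagonal of $A$, and **we replace the members of $T$ by their offdiagonal parts**.

The nuclear norm is $\|\cdot\|_*$, and $\sigma_r(A)$ is the Frobenius distance from $A$ to the matrices of rank at most $r$. The letter $L$ denotes absolute constants that may change between occurrences, and $g$ is a standard Gaussian vector.

### 2.2. Reduction

Define $\hat\Delta$ like $\Delta$, with $\hat F$ in place of $F$ and the same $\theta^*$.

**Proposition 2.1.**

1. Fix $\theta^*$ and let $T=\{A(\theta^*)-A(\theta):\theta\in\Theta\}$. Then $z_\delta(T)$ is the smallest $\epsilon$ such that $\mathbb P[\Delta(\hat\theta)\le\epsilon]\ge1-\delta$ for every $\mathcal R$ that makes $\theta^*$ a minimizer.
2. Fix also $\mathcal R$ and $\epsilon>0$, and let $T_\epsilon=\{(A(\theta^*)-A(\theta))/(\Delta(\theta)+\epsilon):\theta\in\Theta\}$. The guarantee
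$$\Delta(\theta)\le2\hat\Delta(\theta)+\epsilon\qquad\text{for all }\theta\in\Theta\tag{2.1}$$
holds with probability at least $1-\delta$ if and only if $z_\delta(T_\epsilon)\le1/2$.

*Proof.* We have $X(A(\theta^*)-A(\theta))=\Delta(\theta)-\hat\Delta(\theta)$. This gives the second claim. It also gives $\Delta(\hat\theta)\le Z(T)$, because $\hat\Delta(\hat\theta)\le0$.

Conversely, let $0<\epsilon<z_\delta(T)$ and choose $\mathcal R$ so that $\Delta(\theta)=\epsilon$ for all $\theta\ne\theta^*$. With probability greater than $\delta$, some $\theta$ has $\hat\Delta(\theta)<0$, and then $\Delta(\hat\theta)=\epsilon$. ∎

Inequality (2.1) covers inexact minimizers and all iterates of an optimization method.

**Example 2.2.** Hyperparameter estimation for a spiked covariance leads to $A(\theta)=\log(I+\theta\theta^T)$. For $\|\theta\|_2^2\le e-1$, these are the matrices $uu^T$ with $\|u\|_2\le1$. If $\theta^*=0$, then $Z(T)\le1$ for every $N$. For Rademacher vectors, however, $\Omega\Omega^T/N$ has trace $m$ and rank at most $N$. Hence $\sup|F-\hat F|\ge m/N-1$.

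## 3. Concentration inequalities and linear processes

We record facts about quadratic forms (Section 3.1) and about suprema of linear forms (Section 3.2).

### 3.1. Quadratic forms

**Definition 3.1.** Countably many numbers $q_j\ge1$ are *weights of level $\delta$* if $\sum_je^{-q_j}\le\delta$.

A *hull* of level $\delta$ is a set $\mathcal C=\{\sum_j\alpha_jC_j:\sum_j|\alpha_j|\le1\}$, where the $C_j$ are symmetric and, for some such weights,
$$\max\{\|C_j\|_F^2,\ \|C_j\|_2\}\le N/q_j .$$
A *gauge* of level $\delta$ is a seminorm on $\mathbb R^{m\times N}$ of the form
$$\nu(Y)=\sup_j|\langle V_j,Y\rangle|\ \ \text{(Gaussian)},\qquad \nu(Y)=\max\Big\{\sup_j|\langle V_j,Y\rangle|,\ \max_{i,l}|y_{il}|\Big\}\ \ \text{(Rademacher)},$$
where $\|V_j\|_F^2\le1/q_j$ for some such weights.

**Lemma 3.2.** Let $\mathcal C$ and $\nu$ have level $\delta$, and let $u\ge1$. With probability at least $1-4\delta e^{1-u}$,
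$$\sup_{C\in\mathcal C}|X(C)|\le24u\qquad\text{and}\qquad\nu(\Omega)^2\le24u .$$

*Proof.* Removing a diagonal at most doubles the two-norm. So [7, Theorem 1 and Corollary 1] give, for both distributions,
$$\mathbb P[|X(C)|\ge t]\le2\exp\Big(\frac{-Nt^2}{8\|C\|_F^2+16t\|C\|_2}\Big).$$
Also $\mathbb P[\langle V,\Omega\rangle^2\ge t]\le2\exp(-t/(2\|V\|_F^2))$. For $C_j$, $V_j$ and $t=24u$, both bounds are at most $2e^{-uq_j}\le2e^{1-u}e^{-q_j}$. Sum over $j$. ∎

We need a continuous substitute $\xi$ for $\Omega$. Its entries are independent standard Gaussians, conditioned in the Rademacher case to lie in $[-1,1]$. Let $s\le1$ be their variance. By the Hanson–Wright inequality [18, Theorem 6.2.1], Lemma 3.2 also holds for $Q_C(\xi)-s\operatorname{tr}C$ and $\nu(\xi)$, with $L$ in place of 24. Note that $s\operatorname{tr}A=\operatorname{tr}A$ for $A\in T$, because $s=1$ or $\operatorname{tr}A=0$.

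In the Rademacher case, every $Y$ with independent centered entries in $[-1,1]$ satisfies
$$\mathbb E\sup_{A\in T}Q_A(Y)\le\mathbb EZ(T).\tag{3.1}$$
To see this, round the entries independently to signs with conditional mean $Y$, and apply Jensen's inequality.

In both cases $\mathbb E|X(A)|=2\mathbb EX(A)_+\le2\mathbb EZ(T)$. Hypercontractivity for polynomials of degree two gives $\sqrt{2/N}\|A\|_F=(\mathbb EX(A)^2)^{1/2}\le9\mathbb E|X(A)|$. Hence
$$\|A\|_F\le13\sqrt N\,\mathbb EZ(T),\qquad A\in T.\tag{3.2}$$

### 3.2. Linear processes

**Theorem 3.3** ([17, Chapter 2], [2, Theorem 1.1]). Let $U\subset\mathbb R^n$ be bounded with $0\in U$.

1. Let $\omega$ be Gaussian or Rademacher with $\mathbb E\sup_{u\in U}u^T\omega\le1$. Then some gauge $\nu$ of level 1, of the same type, satisfies $|u^Tx|\le L\nu(x)$ for all $u\in U$ and all $x$.
2. If $\mathbb E\sup_{u\in U}u^Tg\le1$, then there are increasing sets $U_k$ with $|U_k|\le2^{2^k}$ and $\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,U_k)\le L$ for all $u\in U$.

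For Gaussian $\omega$, part 1 is the convex hull form of the majorizing measure theorem, with $q_j=2\ln(j+1)$. For Rademacher $\omega$, one first splits off a set that is bounded in $\ell_1$, by [2]. Adding small multiples of the coordinate vectors, we may assume that $\nu$ is a norm.

## 4. Matching bounds

We state and prove the main result (Section 4.1), then the splitting theorem behind it (Section 4.2), and end with auxiliary lemmas (Section 4.3).

### 4.1. Main result

**Definition 4.1.** Let $\Gamma_{N,\delta}(T)$ be the infimum of all $t>0$ for which there are a hull $\mathcal C$ and a gauge $\nu$ of level $\delta$ such that every $A\in T$ can be written as
$$A=t(C+D),\qquad C\in\mathcal C,\qquad\|D\|_*\le1,\tag{4.1}$$
with
$$Q_D(Y)\le\nu(Y)^2\qquad\text{for all }Y\in\mathbb R^{m\times N}.\tag{4.2}$$

The points of a net and the increments of a chain both generate hulls. The new ingredient is $D$, whose quadratic form is constrained by (4.2) only from above.

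**Theorem 4.2.** There are absolute constants $L$ and $\delta_0>0$ such that, for both distributions and all $m$, $N$, $T$ and $0<\delta\le\delta_0$,
$$\frac1L\,\Gamma_{N,\delta}(T)\le z_\delta(T)\le147\,\Gamma_{N,\delta}(T),\qquad\frac1L\,\Gamma_{N,1}(T)\le\mathbb EZ(T)\le L\,\Gamma_{N,1}(T).$$

*Proof.* By (3.2) we may assume $\mathbb EZ(T)>0$.

1. *Upper bounds.* On the event of Lemma 3.2, conditions (4.1) and (4.2) give $X(A)\le t(24u+24u+1)$. Therefore
$$\mathbb P[Z(T)>49u\,\Gamma_{N,\delta}(T)]\le4\delta e^{1-u},\qquad u\ge1.\tag{4.3}$$
Take $u=3$ for the quantile. Integrate with $\delta=1$ for the expectation.

2. *Lower bound for the expectation.* Theorem 4.4 below gives splittings $A=t(C_A+D_A)$ as in (4.1), with a hull of level 1 and $t=L\,\mathbb EZ(T)$. We have
$$Q_{D_A}(\xi)=\tfrac1t\big(Q_A(\xi)-\operatorname{tr}A\big)-\big(Q_{C_A}(\xi)-s\operatorname{tr}C_A\big)+s\operatorname{tr}D_A .\tag{4.4}$$
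By (3.1) and Lemma 3.2, $\mathbb E\sup_AQ_{D_A}(\xi)_+\le L$. The matrix $I_N\otimes D_A/N$ of this quadratic form has nuclear norm at most 1. Lemma 4.5 and homogeneity give a gauge with $Q_{D_A}\le L\nu^2$ for all $A$. Increasing $t$ by the factor $L$ yields (4.2).

3. *Independent copies.* Step 2 and (4.3) give $\mathbb EZ^2\le L(\mathbb EZ)^2$ for every family. By the Paley–Zygmund inequality, $\mathbb P[Z>\mathbb EZ/2]\ge2c_1$ for an absolute $c_1>0$.

   Let $M=\lfloor c_1/\delta\rfloor$. Let $T'$ consist of the block diagonal matrices with $M$ blocks, of which one lies in $T$ and the others vanish. Then $Z(T')$ is the maximum of $M$ independent copies of $Z(T)$, so $\mathbb P[Z(T')>z_\delta(T)]\le c_1$. Hence $\mathbb EZ(T')\le2z_\delta(T)$. By step 2, $T'$ satisfies Definition 4.1 at level 1 with $t\le Lz_\delta(T)$.

4. *Restriction to one block.* Restrict $C_j$ and $D$ to the $l$th diagonal block, and $V_j$ to the $l$th block row. This preserves (4.1) and (4.2) for the $l$th copy of $T$.

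   Put $p=\frac12\ln M$, so that $\ln(1/\delta)\le3p$ if $\delta_0$ is small. At most $e^p$ of the $C_j$, and at most $e^p$ of the $V_j$, have weight below $p$. Averaging over the $e^{2p}$ blocks gives an $l$ for which all of these restrictions satisfy
$$\|C_j^{(l)}\|_F^2\le2Ne^{-p},\qquad\|V_j^{(l)}\|_F^2\le2e^{-p}.$$
   In particular $\|C_j^{(l)}\|_2\le2N/p$. The new weights $q_j+\ln(1/\delta)$ have level $\delta$ and are at most $4\max\{q_j,p\}$. With these weights, all the matrices $C_j^{(l)}/8$ and $V_j^{(l)}/2$ satisfy Definition 3.1. Hence $\Gamma_{N,\delta}(T)\le8t$. ∎

With Proposition 2.1, Theorem 4.2 determines the backward error that $N$ samples can guarantee. For a given regularizer, $\Gamma_{N,\delta}(T_\epsilon)\le1/294$ is sufficient for (2.1), and $\Gamma_{N,\delta}(T_\epsilon)\le L$ is necessary.

The next consequence is a lower bound that is easy to check.

**Corollary 4.3.** Let $q\ge1$ and $\delta\le\delta_0$. Suppose that $T$ contains at least $e^q$ matrices with $\sigma_{\lfloor q/N\rfloor}(A-A')\ge\eta$ for all distinct pairs. Then $z_\delta(T)\ge\eta\sqrt{q/N}/L$.

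*Proof.* Take splittings (4.1) with $t\le Lz_\delta(T)$. A hull has Gaussian width at most $L\sqrt N$. By Sudakov's inequality [18, Theorem 7.4.1], two of the matrices have $\|C-C'\|_F\le L\sqrt{N/q}$. Also $\sigma_r(D-D')\le2/\sqrt{r+1}$ for every $r$. Hence $\eta\le Lt\sqrt{N/q}$. ∎

For $N>q$ the hypothesis is plain Frobenius separation. In this range, $N\ge\eta^2q/(L\epsilon)^2$ samples are necessary for backward error $\epsilon$. This has the form of the leading term of the net bound in [16].

### 4.2. The splitting

Let $\kappa(T)$ be defined like $\Gamma_{N,1}(T)$, but without condition (4.2).

**Theorem 4.4.** $\kappa(T)\le L\,\mathbb EZ(T)$.

*Proof.* Put $S=\mathbb EZ(T)$, and assume $S>0$. The idea is to perturb the random vector by $\rho\xi$. The term of order $\rho$ is a linear process in $\xi$. The term of order $\rho^2$ is controlled by a nearly optimal splitting and then absorbed.

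1. *Reductions.* A finite $S$-net of $T$ in the nuclear norm shows that it suffices to treat finite $T$. We may also assume $N=1$. Indeed, apply that case to the matrices $I_N\otimes A/N$, and then sum the $N$ diagonal blocks. This returns $A$, does not increase nuclear norms, and multiplies $\|\cdot\|_F^2$ and $\|\cdot\|_2$ by at most $N$.

   Assume $\kappa(T)>0$. Fix splittings (4.1) with $t=2\kappa(T)<\infty$ and $C=\sum_j\alpha_jC_j$.

2. *Perturbation.* Let $0<\rho\le1$, and let $g$ be independent of $\xi$. In the Gaussian case put $h=g$ and $M=1$. In the Rademacher case let $h$ be $g$ with its entries clipped to $[-M,M]$. Here $M=M(\rho)\ge1$ is so large that the entries of $h'=g-h$ have variance at most $\rho^2$. The variable
$$Z'\equiv\max_{A\in T}\big\{(h+\rho\xi)^TA(h+\rho\xi)-(1+\rho^2)\operatorname{tr}A\big\}\ge0$$
satisfies $\mathbb EZ'\le4M^2S$, by rotation invariance or by (3.1).

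3. *The term of order $\rho^2$.* Let $|D|=(D^2)^{1/2}$ and $\Lambda_1=\sup_j|\xi^TC_j\xi-s\operatorname{tr}C_j|$. Then $\operatorname{tr}A-\xi^TA\xi\le t(1+\Lambda_1+\xi^T|D|\xi)$. Expanding the form in $Z'$ gives
$$\xi^TAh\le\frac{Z'+\operatorname{tr}A-h^TAh}{2\rho}+\frac{\rho t}2\big(1+\Lambda_1+\xi^T|D|\xi\big).$$

4. *The clipping error.* Let $\Lambda_2=\sup_j(\xi^TC_jh')^2/(q_j\|C_jh'\|_2^2)$, with $0/0=0$. The arithmetic-geometric mean inequality gives
$$\xi^TAh'\le\frac{\rho t}2\big(\Lambda_2+\xi^T|D|\xi\big)+\frac t{2\rho}R_A,\qquad R_A\equiv h'^T|D|h'+\sum_j|\alpha_j|q_j\|C_jh'\|_2^2 .$$
Here $\mathbb ER_A\le2\rho^2$. Lemma 3.2, applied conditionally on $g$, gives $\mathbb E\Lambda_1+\mathbb E\Lambda_2\le L$.

5. *Absorption.* Put $B_A=\rho t|D|$ and $\phi_A(g)=(\operatorname{tr}A-h^TAh+tR_A)/(2\rho)$. Then $\operatorname{tr}B_A\le\rho t$ and $\mathbb E\phi_A\le\rho t$. Adding steps 3 and 4 gives
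$$\xi^TAg-\xi^TB_A\xi-\phi_A(g)\le\frac{Z'}{2\rho}+\frac{\rho t}2(1+\Lambda_1+\Lambda_2).$$
Lemma 4.6 and (3.2) now yield $\kappa(T)\le L_0(M^2S/\rho+\rho\,\kappa(T))$, where $L_0\ge1$ does not depend on $\rho$. Choose $\rho=1/(2L_0)$. ∎

### 4.3. Auxiliary lemmas

Here $N=1$, the dimension is $n$, and $\lambda_i=2^{-i}$ for $i\ge0$. The first lemma turns a bound in expectation into a bound on a convex set.

**Lemma 4.5.** Let $f$ be the supremum of $0$ and of a bounded family of polynomials $x^TBx+u^Tx+a$, with $B$ symmetric and $\|B\|_*\le\beta$. Suppose $\mathbb Ef(\xi)\le\beta$. Then there is a gauge $\nu$ of level 1, which is a norm, such that $f(x)\le4\beta$ whenever $\nu(x)\le c_0$. Here $c_0>0$ is an absolute constant.

*Proof.* Scale so that $\beta=1/2$. Let $\mathcal D$ be the interior of the support of $\xi$, and let $x_1,x_2,\dots$ be dense in $\mathcal D$.

1. *A convex majorant at finitely many points.* Fix $k$ and $\tau=1/k$. For $i\le k$ choose a member $f_i$ of the family, possibly $0$, with $f_i(x_i)\ge f(x_i)-\tau$. For vectors $p_i$ put $a_i(y)=f_i(x_i)+p_i^T(y-x_i)$, $a_0=0$, and
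$$\psi_k=\tau\ln\sum_{i=0}^ke^{a_i/\tau},\qquad w_i=e^{(a_i-\psi_k)/\tau}.$$
Since $\psi_k\ge(a_i)_+$ and $x_i\in\mathcal D$, the expectation $\mathbb E\psi_k(\xi)$ is coercive in $(p_1,\dots,p_k)$. At a minimizer, $\mathbb E[w_i(\xi)(\xi-x_i)]=0$ for $i\ge1$.

   So the law of $\xi$, reweighted by $w_i$, has mean $x_i$. Its density is a Gaussian density times a log-concave function. By the Brascamp–Lieb inequality [5], its covariance is at most $I$. The mean of $f_i$ under this law is therefore at least $f_i(x_i)-\beta$. Since $\psi_k\le\sum_iw_ia_i+\tau\ln(k+1)$,
$$\mathbb E\psi_k(\xi)\le\sum_{i\ge1}f_i(x_i)\,\mathbb Ew_i(\xi)+\tau\ln(k+1)\le\mathbb Ef(\xi)+\beta+\tau\ln(k+1).$$

2. *Passing to the limit.* The $\psi_k$ are nonnegative and convex with bounded means, hence locally uniformly bounded on $\mathcal D$. A subsequence converges to a convex $\psi$. By continuity $\psi\ge f$ on $\mathcal D$, and by Fatou's lemma $\mathbb E\psi(\xi)\le1$.

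3. *The gauge.* Let $U=\{u:u^Ty\le\psi(y)+1\text{ on }\mathcal D\}$, so that $\mathbb E\sup_Uu^T\xi\le2$. In the Rademacher case, conditioning on the signs of $\xi$ gives $\mathbb E\sup_Uu^T\omega\le L$. Theorem 3.3 provides $\nu$ and $c_0<1$ such that $\nu(x)\le c_0$ implies $x\in\mathcal D$ and $\sup_Uu^Tx\le1$.

   For such $x$, take a subgradient $p$ of $\psi$ at $x$, and put $b=p^Tx-\psi(x)\ge-\psi(0)\ge-1$. Then $p/\max\{1,b\}\in U$. Hence $b+\psi(x)\le\max\{1,b\}$, and so $\psi(x)\le2$. ∎

The second lemma constructs a splitting from a penalized bilinear process. For a vector $y$ define
$$d_\lambda(y)\equiv\sum_l\min\{1,y_l^2/\lambda^2\}.$$
The square root of $d_\lambda$ satisfies the triangle inequality. For a matrix, $d_\lambda$ is applied to the vector of singular values.

**Lemma 4.6.** Let $T$ be finite. For each $A\in T$ let $B_A\succeq0$, and let $\phi_A(g)$ be integrable. Suppose that $\|A\|_F$, $\operatorname{tr}B_A$ and $\mathbb E\phi_A(g)$ are at most $\beta$, and that
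$$\mathbb E\max_{A\in T}\big(\xi^TAg-\xi^TB_A\xi-\phi_A(g)\big)_+\le\beta .$$
Then $\kappa(T)\le L\beta$.

*Proof.* Scale so that $\beta=1$.

1. *Decomposing $Ag$.* Fix $g$ and apply Lemma 4.5 in the variable $\xi$. We obtain a gauge $\nu$, depending on $g$, such that
$$x^TAg-x^TB_Ax\le M_A(g)\qquad\text{whenever }\nu(x)\le c_0.$$
Here $M_A(g)=\phi_A(g)+4+4\,\mathbb E_\xi\max(\cdots)_+$, so $M_A\ge0$ and $\mathbb EM_A\le9$.

   Let $x_A$ maximize the left side, and put $u=Ag-2B_Ax_A$. By optimality, $x_A$ also maximizes $u^Tx$ over the same ball. Moreover $u^Tx_A+x_A^TB_Ax_A\le M_A$, and both terms are nonnegative. By duality,
$$Ag=u'+u''+2B_Ax_A,\qquad u'\in LM_A\mathcal V,\quad\|u''\|_1\le LM_A,\quad x_A^TB_Ax_A\le M_A .$$
Here $\mathcal V$ is the closed convex hull of the $\pm V_j$, scaled by an absolute constant to have Gaussian width at most 1.

2. *Encoding at all scales.* Let $E_{A,i}$ be spanned by the eigenvectors of $B_A$ with eigenvalue above $\lambda_i$. Take the code for $\mathcal V$ from Lemma 4.7, and put
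$$c_i(A,g)=\min_{w,\ e\in E_{A,i}}\{\ell(w)+d_{\lambda_i}(Ag-w-e)\}.$$
Summing geometric series gives
$$\sum_i\lambda_id_{\lambda_i}(u'')\le4\|u''\|_1,\qquad\sum_i\frac{\operatorname{dist}(2B_Ax_A,E_{A,i})^2}{\lambda_i}\le8x_A^TB_Ax_A,\qquad\sum_i\lambda_i\dim E_{A,i}\le2 .$$
With Lemma 4.7, this yields $\sum_i\lambda_ic_i(A,g)\le L(1+M_A(g))$.

   The code can be chosen measurably in $g$. Since $T$ is finite and $d_\lambda\le n$, a finite code with rational words suffices, and we take the first such code that works. Consequently
$$b_i(A)\equiv i+1+\dim E_{A,i}+\mathbb Ec_i(A,g)\qquad\text{satisfies}\qquad\sum_i\lambda_ib_i(A)\le L.\tag{4.5}$$

3. *A packing bound.* Fix $i$ and $p\ge1$, and consider the matrices with $b_i(A)\le p$. Each has $c_i(A,g)\le2p$ with probability at least $1/2$. In that case it uses one of at most $e^{2p}$ words. If $A$ and $A'$ both use the same word, then $d_{\lambda_i}((A-A')g-e)\le8p$ for some $e\in E_{A,i}+E_{A',i}$. By Lemma 4.8 this has probability at most $e^{-8p}$, provided that $d_{\lambda_i}(A-A')\ge8L_1p$.

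   Suppose that $J=\lceil4e^{2p}\rceil$ matrices are pairwise separated in this sense. Counting words and coincidences gives $J/2\le e^{2p}+J^2e^{-8p}/2$, which is false. So a maximal separated set has at most $4e^{2p}$ elements. Every $A$ with $b_i(A)\le p$ has an element $A'$ of this set with
$$\sigma_r(A-A')\le\lambda_i\sqrt r,\qquad r=8L_1p .$$

4. *The chain.* By (4.5), some absolute integer $p_0$ bounds $b_0(A)$. Let $p_k=2^kp_0$ and $r_k=8L_1p_k$. Let $i(k)<p_k$ be the largest $i$ with $b_i(A)\le p_k$, and let $\pi_k(A)$ be the matrix $A'$ of step 3 for $i(k)$ and $p_k$. The map $\pi_k$ takes at most $4p_ke^{2p_k}\le e^{r_k}$ values.

   Put $\varepsilon_k=\sigma_{r_k}(A-\pi_k(A))$. Since $p_k<b_{i(k)+1}(A)$, (4.5) gives
$$\sum_k\sqrt{r_k}\,\varepsilon_k\le\sum_kr_k\lambda_{i(k)}\le L .$$
   Set $\pi_{-1}=0$, $\varepsilon_{-1}=1$ and $e_k=\varepsilon_k+\varepsilon_{k-1}$. Then $\sum_k\sqrt{r_k}\,e_k\le L$.

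5. *Deflation.* The increment $H_k=\pi_k(A)-\pi_{k-1}(A)$ has $\sigma_{2r_k}(H_k)\le e_k$. Form $R_k$ from $H_k$ by setting its $3r_k$ eigenvalues of largest magnitude to zero. Then $\|R_k\|_F\le e_k$ and $\|R_k\|_2\le e_k/\sqrt{r_k}$, and $R_k=0$ for large $k$.

   There are at most $e^{2r_k}$ possible matrices $R_k$. Give each nonzero one the weight $q=4r_k$, and divide it by $\max\{\sqrt q\|R_k\|_F,\ q\|R_k\|_2\}\le4\sqrt{r_k}\,e_k$. This defines a hull $\mathcal C$ of level 1 with $\sum_kR_k\in L\,\mathcal C$.

6. *The remainder.* For every $k$, the matrix $D=A-\sum_jR_j$ equals
$$(A-\pi_k(A))+\sum_{j\le k}(H_j-R_j)-\sum_{j>k}R_j .$$
The middle sum has rank at most $6r_k$, so $\sigma_{7r_k}(D)\le\sum_{j\ge k}e_j$. Also $\|D\|_F\le L$. Grouping the singular values with indices in $(7r_k,14r_k]$ gives
$$\|D\|_*\le\sqrt{7r_0}\,\|D\|_F+\sum_k\sqrt{7r_k}\sum_{j\ge k}e_j\le L.\qquad∎$$

The third lemma restates the majorizing measure theorem in terms of a code.

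**Lemma 4.7.** Let $\mathcal V$ be compact, convex and symmetric with $\mathbb E\sup_{v\in\mathcal V}v^Tg\le1$. There are vectors $w$ ("words") with integer lengths $\ell(w)\ge1$, at most $e^p$ of which have length at most $p$, such that
$$\sum_i\lambda_i\min_w\{\ell(w)+\|u-w\|_2^2/\lambda_i^2\}\le L(1+M)\qquad\text{for all }M\ge0,\ u\in M\mathcal V .$$

*Proof.* Take the sets $U_k$ of Theorem 3.3. For $j\ge0$, give the points of $2^jU_k$ the length $j+2^{k+1}$. At most $p2^{p/2}\le e^p$ words have length at most $p$.

Choose the least $j\ge0$ with $2^j\ge M$, and put $a_k=\operatorname{dist}(u,2^jU_k)$. At scale $\lambda_i$, use the least $k$ with $a_k\le2^{k/2}\lambda_i$. This costs at most $j+3\cdot2^k$. The scales that use a given $k\ge1$ are below $2^{-(k-1)/2}a_{k-1}$. So the sum is at most $2(j+3)+12\sum_k2^{k/2}a_k\le L2^j$. ∎

The last lemma is a small ball estimate that tolerates both a subspace and a few arbitrary coordinates.

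**Lemma 4.8.** There is an absolute integer $L_1$ with the following property. If $p\ge1$, $\dim E\le p$, and the matrix $H$ has $d_\lambda(H)\ge L_1p$, then
$$\mathbb P\big[\min_{e\in E}d_\lambda(Hg-e)\le p\big]\le e^{-p}.$$

*Proof.* Take $\lambda=1$ and call the probability $\pi$. Form $\Sigma$ by capping the eigenvalues of $HH^T$ at 1, and put $r=\operatorname{tr}\Sigma=d_1(H)$. In law, $Hg$ is the sum of $y\sim\mathcal N(0,\Sigma)$ and an independent vector. Condition on that vector and subtract two independent copies of $y$. This gives
$$\pi^2\le\mathbb P\big[\min_{e\in E}d_1(y-e)\le4p\big].$$

Let $s_l=\Sigma_{ll}^{1/2}\le1$, and let $\chi$ clip coordinate $l$ to $[-s_l,s_l]$. On the last event, $\|\chi(y)-\chi(e)\|_2\le4\sqrt p$ for some $e\in E$. Also $y_l\chi(y)_l\ge s_l|y_l|-s_l^2/4$. So the event implies
$$\Xi\equiv\sum_ls_l|y_l|-4\sqrt p\,\|y\|_2-\sup_{e\in E}y^T\chi(e)\le r/4 .$$

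Now $\chi(e)_l=\frac{s_l}2\int_{-1}^1\operatorname{sign}(e_l-ts_l)\,dt$. The sets $\{l:e_l>ts_l\}$ have VC dimension at most $p+1$. In $L^2$ of the measure $(s_l^2/r)_l$, their covering numbers at radius $\eta$ are at most $(2/\eta)^{Lp}$ [18, Theorem 8.3.18]. Since $\Sigma\preceq I$, Dudley's inequality bounds the mean of the supremum by $L\sqrt{pr}$.

For large $L_1$ we therefore have $\mathbb E\Xi\ge r/2$, and $\Xi$ is $3\sqrt r$-Lipschitz in $y$. Gaussian concentration gives $\pi^2\le e^{-r/288}\le e^{-2p}$. ∎

## 5. Rademacher versus Gaussian vectors

We compare the two distributions on matrices with zero diagonal, where their estimators have the same variance. Superscripts $R$ and $G$ indicate the distribution. For $m\ge2$ put
$$k_{m,N}\equiv1+\frac{\ln m}{\ln(e+N/\ln m)} .$$

**Theorem 5.1.**

1. If the matrices in $T$ have zero diagonal, then $\frac2\pi\,\mathbb EZ^R(T)\le\mathbb EZ^G(T)\le L\,k_{m,N}\,\mathbb EZ^R(T)$.
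2. Let $T_0$ consist of the symmetric matrices with zero diagonal that satisfy $x^TAx\le1$ on $\{\pm1\}^m$. Then $Z^R(T_0)\le1$ always. If $k_{m,N}$ exceeds an absolute constant, then $Z^G(T_0)\ge k_{m,N}/L$ with probability at least $1/2$.

*Proof.* Let $G$ be the Gaussian probe matrix, with rows $x_i^T$, and let $W=GG^T/N$. A bar denotes the offdiagonal part.

1. *Easy cases of part 1.* The left inequality follows by conditioning on the signs of $G$. If $N<55\ln m$, condition on the magnitudes of its entries and use (3.1). This gives the factor $\mathbb E\max g_{il}^2\le L\ln m\le Lk_{m,N}$.

2. *A bounded function that is nearly linear.* Otherwise put $j=\lceil4\ln(m^2N)/\ln(N/\ln m)\rceil$. Then $j\le Lk_{m,N}$ and $j\le20\ln m$. Hence $N/j\ge(N/\ln m)^{1/4}$ and $m^2(j/N)^j\le1/N$.

   Freud's inequality [8] states that $\|p'\|_1\le L\sqrt{\deg p}\,\|p\|_1$ for polynomials under the Gaussian measure on $\mathbb R$. Apply the Hahn–Banach theorem to $p\mapsto\mathbb Ep'$ on polynomials of degree at most $2j$. This gives a function $f$ with $1\le b\equiv\|f\|_\infty\le L\sqrt j$, whose Hermite expansion is $x$ plus terms of degree above $2j$.

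3. *Averaging over rotations.* Let $O$ be a Haar orthogonal matrix, apply $f$ entrywise, and put $K=\mathbb E_O[f(GO)f(GO)^T]/N$. By (3.1), $\mathbb E\sup_A\langle A,K\rangle\le b^2\,\mathbb EZ^R$.

   Let $t$ be the inner product of two independent uniform unit vectors in $\mathbb R^N$. Let $\psi(t)$ be the covariance of $f$ at two $t$-correlated Gaussians, so that $|\psi(t)-t|\le b^2t^{2j}$. For $i\ne l$,
$$\mathbb E(K_{il}-W_{il})^2=\mathbb E[\psi(t)^2-t^2]\le2b^4\,\mathbb Et^{2j}\le2b^4(j/N)^j .$$
   Thus $\mathbb E\|\overline K-\overline W\|_F\le b^2\sqrt{2/N}$, and (3.2) completes part 1.

4. *Empirical moments.* The set $T_0$ is bounded by (3.2), and $Z^R(T_0)\le1$ by definition. Let $k=\lfloor c\,k_{m,N}\rfloor$ and $d=4k+2$. The polynomials of degree at most $d$ on $\mathbb R^N$ form a space of dimension $J\le(e+eN/d)^d$. If $c$ is a small absolute constant, then $2^dJ\le m^{1/4}$. By assumption, $k$ and $m$ are large.

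   Expand in an orthonormal basis and apply Markov's inequality. With probability at least $1/2$, the mean of every such polynomial $p$ over the rows $x_i$ is within $\sqrt{2J/m}\,\|p\|_{L^2}$ of its expectation. The Gaussian moments $\mu_l$ satisfy $\mu_{2l}\le2^l\mu_l^2$ for even $l$. So on this event, for all unit vectors $v$ and even $l\le d$,
$$\mu_l/2\le\frac1m\sum_i(v^Tx_i)^l\le2\mu_l .\tag{5.1}$$
   In particular, $\operatorname{tr}W\ge m/2$ and $\max_i\|x_i\|_2^2\le\sqrt{6m}\le m/4$.

5. *A sign vector that is nearly linear.* Fix such a $G$, let $z=\max\{1,Z^G(T_0)\}$, and suppose $z\le k$. By the bipolar theorem, some random sign vector $y$ has $\mathbb Eyy^T=I+\overline W/z$.

   Let $P$ project onto the range of $G$, and let $\Pi$ project onto the vectors $(p(x_i))_i$ with $\deg p\le d$. Since $\overline W\preceq W$ and $(\Pi-P)W=0$,
$$\mathbb E\|(\Pi-P)y\|_2^2\le J,\qquad\mathbb E\|Py\|_2^2\ge\frac{\operatorname{tr}W-\max_i\|x_i\|_2^2}z\ge\frac m{4z}.$$
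   As $\|Py\|_2^2\le m$, some realization has $\|Py\|_2^2\ge m/(8z)$ and $\|(\Pi-P)y\|_2^2\le8zJ$. Write $Py=\alpha Gv$ with $\|v\|_2=1$ and $\alpha\ge0$. By (5.1), $\alpha\ge1/(4\sqrt z)$.

6. *Testing against a high power.* The vector $((v^Tx_i)^{2k+1})_i$ lies in the range of $\Pi$. Take its inner product with $y$, and use (5.1) and the Cauchy–Schwarz inequality:
$$\tfrac12\alpha m\mu_{2k+2}\le2m\sqrt{\mu_{2k}\mu_{2k+2}}+\sqrt{16zJm\,\mu_{4k+2}} .$$
Thus $\alpha\le4/\sqrt{2k}+8\sqrt z\,m^{-3/8}$. Since $z\le1+\ln m$ and $m$ is large, the last term is at most $1/(8\sqrt z)$. Hence $z\ge k/512$. For $k>512$ this proves part 2. ∎

So for large $k\le\ln m$, one Rademacher vector can give a smaller backward error than $m^{1/k}$ Gaussian vectors, by a factor of order $k$. No bound that holds for both distributions can be sharp for Rademacher vectors. In Definition 3.1, the term $\max|y_{il}|$ accounts for the difference.

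## 6. Bounds based on the Loewner order

We replace condition (4.2) by a matrix inequality (Section 6.1) and then prove the supporting lemma (Section 6.2). The random vectors are Gaussian.

### 6.1. A semidefinite functional

Let $\Lambda_N(T)$ be the infimum of all $t>0$ for which some hull $\mathcal C$ of level 1 contains, for each $A\in T$, a matrix $C$ with
$$A\preceq tC,\qquad\operatorname{tr}(tC-A)\le t .$$

**Theorem 6.1.** We have $\mathbb EZ(T)/L\le\Lambda_N(T)\le L\ln^2(2mN)\,\mathbb EZ(T)$. If $T=-T$, the logarithm can be omitted.

*Proof.* The first inequality follows from $X(A)\le tX(C)+\operatorname{tr}(tC-A)$ and Lemma 3.2.

For the second, take the splittings and the gauge from step 2 of the proof of Theorem 4.2. If $T=-T$, then (4.4) bounds both signs, so we may assume $|Q_{D_A}|\le L\nu^2$. Apply Theorem 6.2 to $I_N\otimes D_A/N$ and sum the diagonal blocks. This gives $D_A\preceq LK\,B_A$, where $\operatorname{tr}B_A\le1$ and all $B_A$ lie in one hull of level 1.

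Then $A\preceq t(C_A+LKB_A)$, and the difference has trace at most $t(1+LK)$. The two hulls are merged by doubling the weights and halving the generators. ∎

By Theorem 5.1, $\Lambda_N$ is also sharp up to logarithms for Rademacher vectors.

A *projector system* $\mathcal P$ consists of orthogonal projectors $P_j$ with weights $q_j\ge\operatorname{rank}P_j$ of level 1. For $W\succeq0$ put $|W|_{\mathcal P}=\sup_j\operatorname{tr}(P_jW)/q_j$. Lemma 3.2 gives $\mathbb E|gg^T|_{\mathcal P}\le L_2$ for an absolute $L_2\ge1$.

**Theorem 6.2.** Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $\mathbb E\|g\|^2\le1$. In each of the following cases there is one projector system such that every symmetric $D$ in question satisfies $D\preceq KB$, for some $B$ in the closed convex hull of the $P_j/q_j$.

1. $x^TDx\le\|x\|^2$ for all $x$, and $K=L\ln^2(2n)$.
2. $|x^TDx|\le\|x\|^2$ for all $x$, and $K=L$.

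*Proof.* By separation, it suffices to show that $\langle D,W\rangle\le K$ whenever $W\succeq0$ and $|W|_{\mathcal P}\le1$.

In case 1, take $\mathcal P$ and $\Phi$ from Lemma 6.3. Pisier's K-convexity theorem [15, Theorem 2.5] states that the projection onto Hermite degree one has norm at most $L\ln(2n)$ on $L^2$ with values in an $n$-dimensional normed space. Hence $\langle D,W\rangle\le\mathbb E\|W^{1/2}g\|^2\le L\ln^2(2n)$.

In case 2, let $K_0$ be the infimum over $\mathcal P$ of the supremum of $|\langle D,W\rangle|$ over all admissible $D$ and $W$. The system with $P_1=I$ and $q_1=n$ shows that $K_0<\infty$. Choose $\mathcal P$ with value at most $K_0+1$. Apply Lemma 6.3 to the norm
$$\Big(\tfrac12\|x\|^2+\tfrac1{2L_2}|xx^T|_{\mathcal P}\Big)^{1/2}$$
to obtain a system $\mathcal P'$.

Let $|W|_{\mathcal P'}\le1$, and let $\Phi=\sum_k\Phi_k$ be the Hermite expansion of the corresponding odd map. For $0<\rho<1$, the Ornstein–Uhlenbeck average $y=\sum_k\rho^k\Phi_k(g)$ satisfies $\mathbb E\|y\|^2\le2L_3$ and
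$$\mathbb Eyy^T=\rho^2W+R,\qquad0\preceq R\preceq\rho^6\,\mathbb E\Phi\Phi^T .$$
Thus $|R|_{\mathcal P}\le2L_2L_3\rho^6$. Consequently
$$K_0\le2L_3\rho^{-2}+2L_2L_3\rho^4(K_0+1).$$
Taking $2L_2L_3\rho^4=1/2$ gives $K_0\le L$. ∎

### 6.2. Auxiliary lemma

**Lemma 6.3.** For every norm with $\mathbb E\|g\|^2\le1$ there is a projector system $\mathcal P$ with the following property. If $W\succeq0$ and $|W|_{\mathcal P}\le1$, then some odd map $\Phi$ satisfies
$$\mathbb E[\Phi(g)g^T]=W^{1/2},\qquad\mathbb E\|\Phi(g)\|^2\le L_3,$$
where $L_3\ge1$ is an absolute constant.

*Proof.* Let $\|\cdot\|_\circ$ be the dual norm. By the Hahn–Banach theorem in $L^2$, and by taking odd parts, it suffices to prove
$$\langle U,W^{1/2}\rangle\le L\qquad\text{for all matrices }U\text{ with }\mathbb E\|Ug\|_\circ^2\le1.$$
Since $\|u\|_2\le2\|u\|_\circ$, such matrices have $\|U\|_F\le2$.

1. *Denoising.* Let $p_\lambda(y)$ minimize $\|y-c\|_2^2/\lambda+\|c\|_\circ^2$ over $c$. This proximal map is Lipschitz and has a symmetric Jacobian $J$ almost everywhere. The error $e_\lambda=p_\lambda(u+\lambda z)-u$ maximizes
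$$2e^Tz-\|e\|_2^2/\lambda-\|u+e\|_\circ^2+\|u\|_\circ^2 .$$
The maximum lies between $0$ and $\|z\|^2+\|u\|_\circ^2-2u^Tz$. It grows by at least $\|e_\lambda\|_2^2/(2\lambda)$ when $\lambda$ is doubled. So for $u=Ug$ and an independent standard Gaussian $z$, we get $\sum_i\mathbb E\|e_{\lambda_i}\|_2^2/\lambda_i\le4$.

   Let $c_i(u)$ be the minimum in Lemma 4.7 for the dual unit ball. Then
$$b_i\equiv\big\lceil i+1+\mathbb Ec_i(Ug)+\mathbb E\|e_{\lambda_i}\|_2^2/\lambda_i^2\big\rceil\qquad\text{satisfies}\qquad\sum_i\lambda_ib_i\le L .$$
   In steps 2–4 fix $i$ and $b$, write $\lambda=\lambda_i$, and consider all $U$ with $b_i=b$.

2. *A subspace from three samples.* Let $G$ and $H$ be independent $n\times3$ Gaussian matrices, and let $Y=UG+\lambda H$. Let $\bar J(Y)$ be the average of $J(Y\zeta)$ over unit vectors $\zeta\in\mathbb R^3$.

   As a function of $(g,z)$, the error $e_\lambda$ has Jacobian $[(J-I)U,\ \lambda J]$. At two $t$-correlated arguments, the expected inner product of these Jacobians is $\sum_kkt^{k-1}a_k$. Here $a_k$ is the squared $L^2$ norm of the Hermite component of $e_\lambda$ of degree $k$. The inner product $t$ of two independent uniform unit vectors in $\mathbb R^3$ is uniform on $[-1,1]$, so $0\le\mathbb E[kt^{k-1}]\le1$. Therefore
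$$\mathbb E\|(I-\bar J)U\|_F^2+\lambda^2\,\mathbb E\|\bar J\|_F^2\le\mathbb E\|e_\lambda\|_2^2\le\lambda^2b .$$
   Let $E(Y)$ be spanned by the eigenvectors of $\bar J(Y)$ with eigenvalue above $1/2$. With probability at least $3/4$,
$$\dim E(Y)\le16b,\qquad\|(I-P_{E(Y)})U\|_F^2\le16\lambda^2b .\tag{6.1}$$

3. *Removing the dependence on $U$.* With probability at least $3/4$, the costs $c_i$ of the columns of $UG$ sum to at most $12b$. So there is such a $G$ for which (6.1) has conditional probability at least $1/2$.

   Replacing the columns of $UG$ by their words shifts $Y$ by at most $\lambda\sqrt{12b}$ in the Frobenius norm. By the Cauchy–Schwarz inequality for the likelihood ratio, (6.1) keeps probability at least $e^{-12b}/4$. Now draw the three words uniformly among those of length at most $12b$. The resulting random subspace $E$ does not depend on $U$, and it satisfies (6.1) with probability at least $e^{-50b}$.

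4. *A finite list.* Let $\mathcal H$ be the span of the words of length at most $2b$. The median of $\operatorname{dist}(Ug,\mathcal H)^2$ is at most $2\lambda^2b$. Hence $\|(I-P_{\mathcal H})U\|_F^2\le L\lambda^2b$.

   Put $E'=P_{\mathcal H}E$, or $E'=\{0\}$ if $\dim E>16b$. Under (6.1), $\operatorname{tr}((P_{\mathcal H}-P_{E'})UU^T)\le16\lambda^2b$. This says that $P_{E'}$ lies in a half-space of a space of dimension at most $e^{4b}$.

   By the epsilon-net theorem [4], some sample of $Ld\eta^{-1}\ln(2/\eta)$ points from a distribution on $\mathbb R^d$ meets every half-space of probability at least $\eta$. So there is a list $\mathcal F_{i,b}$ of at most $e^{Lb}$ subspaces, each of dimension at most $16b$. For each $U$, one of them satisfies $\|(I-P_{E'})U\|_F^2\le L\lambda^2b$.

5. *Summation.* Put $b_{-1}=1$, and let $\mathcal F_{-1,1}$ contain only $\{0\}$. For $b>i\ge0$, let $\mathcal P$ contain the projectors onto all sums of a member of $\mathcal F_{i,b}$ and a member of $\mathcal F_{i-1,b'}$, with weight $L(b+b')$. For large $L$ this is a projector system.

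   Given $U$, let $P_i$ project onto its subspace in $\mathcal F_{i,b_i}$. Then $U=\sum_{i\ge0}(P_i-P_{i-1})U$. The $i$th term has Frobenius norm at most $L\lambda_i\sqrt{b_i+b_{i-1}}$. Its range lies in that of a projector of weight $L(b_i+b_{i-1})$. By the Cauchy–Schwarz inequality,
$$\langle U,W^{1/2}\rangle\le L\sum_i\lambda_i(b_i+b_{i-1})\le L.\qquad∎$$

## 7. Conclusion and discussion

The best guarantee for the backward error is determined by two ingredients: a union bound over a convex hull, and a remainder of small nuclear norm that is controlled only from above. Nets and chaining both belong to the first ingredient. The one-sided remainder explains why minimization can be much easier than uniform estimation, and why the distribution of the vectors matters beyond its variance.

The results have three limitations. The constants in the lower bounds are not explicit. We give no efficient algorithm for evaluating $\Gamma_{N,\delta}$. For a fixed regularizer we characterize the guarantee (2.1), and a particular minimizer may do better than this guarantee.

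It remains open what the best logarithmic factor in Theorem 6.1 is, and whether it disappears for Gaussian vectors once $N\ge\ln m$.
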